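# Interaction of Processing Delays and Missing Links in Attractively Coupled Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal linear quadratic Gaussian (LQG) cost of a network of dynamically decoupled agents as a function of its communication delays, treating a missing link as an infinite delay. Each agent has one input, one measurement, and one coupled output. The cost couples these outputs attractively, as a graph Laplacian does, and each link carries its sender's own innovation. If two impulse responses of each local optimal loop keep their signs, we show that the cost is submodular in the delays. Delay and missing links together then cost no more than the sum of their separate penalties, and priced links and delays can be selected optimally with polynomially many cost evaluations. For identical agents, we give a test on a single agent that is necessary and sufficient for submodularity in all networks. The selection problem is NP-hard for every agent model with algebraic data that fails the test. For second-order agents with force disturbances and position measurements, the boundary is critical damping of the local loop.

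## 1 Introduction

A team of cooperating agents loses performance when its messages are late and when some of its links are absent. Kashyap and Lessard [1] computed both losses for dynamically decoupled LQG agents that communicate over a transitively closed graph with a common processing delay. They obtained four optimal costs:

| | No delay | Delay $\theta$ |
|---|---|---|
| Complete graph | $J_{\rm cen}$ | $J_{\rm del}$ |
| Given graph | $J_{\rm dec}$ | $J_{\rm dec,del}$ |

They remarked that the two losses do not simply add [1, §5]. In this article, we ask what determines the *sign* of the discrepancy. One might expect a link to be worth less when it is slow, so that

$$J_{\rm dec,del}-J_{\rm del}\;\le\;J_{\rm dec}-J_{\rm cen}.\tag{1}$$

Let $\tau_{ji}\in[0,\infty]$ be the delay from Agent $i$ to Agent $j$, and let $J(\tau)$ be the optimal cost. Writing $\vee$ and $\wedge$ for the entrywise maximum and minimum, (1) is one instance of *submodularity*:

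$$J(\tau\vee\tau')+J(\tau\wedge\tau')\le J(\tau)+J(\tau').\tag{2}$$

We consider $N$ agents of arbitrary order, possibly unstable, with dynamics

$$\dot x_i=A_ix_i+B_{1i}w_i+B_{2i}u_i,\qquad y_i=C_{2i}x_i+D_{21,i}w_i,\qquad r_i=c_ix_i.$$

The input $u_i$, measurement $y_i$, and coupled output $r_i$ are scalar. The regulated output $z=C_1x+D_{12}u$ satisfies

$$|z|^2=\sum_i|E_ix_i+D_iu_i|^2+r^{\mathsf T}Mr.$$

We assume $M$ is *attractive*, meaning $M\succeq0$ and $M_{jk}\le0$ for $j\ne k$. Synchronization costs $\sum_{j<k}\Omega_{jk}(r_j-r_k)^2$ with nonnegative weights have this form. Each link carries its sender's own innovation. When the delays satisfy the triangle inequality, as they do in [1], this is equivalent to sharing measurements.

**Main contribution.** We show that in this class the sign is governed by the agents' local optimal loops.

1. Under a sign condition on these loops, (1), (2), and their analogues of every order hold for heterogeneous agents at any coupling strength (Theorem 4). Priced links and delays can then be selected optimally with polynomially many evaluations of $J$ (Corollary 5).
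2. For identical agents with equal weights $M_{ii}$, a test on one agent decides whether (2) holds in all networks. For every model with algebraic data that fails the test, the selection problem is NP-hard (Theorem 8).
3. If such identical agents have only one finite delay value available, the selection problem has an approximation scheme whatever the outcome of the test. The scheme is polynomial in $N$, the inverse accuracy, and an inverse coupling margin (Theorem 10).
4. Without the sign condition, (1) can fail by an arbitrarily large factor for three heterogeneous agents (Proposition 12).

Section 2 states the problem. Section 3 characterizes the cost, Section 4 treats identical agents, and Section 5 gives examples. Section 6 concludes, and the longer proofs are in the appendices.

### 1.1 Literature review

For a fixed architecture, delay-constrained synthesis is convex under quadratic invariance [2]. The explicit solution in [1] builds on loop shifting [3], and [1] points to [4] for unequal delays. We use the parameterization of [1] and its splitting of the cost by columns.

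Joint design of the architecture and the controller has been approached through convex regularization [5, 6], alternating methods [7], and mixed-integer programming [8]. These methods cover more general plants than ours, but do not provide an exact solution with polynomial effort. The trade-off between connectivity and latency is studied in [9]. For repeated static decisions with a common correlation time, the value of synchronized observations factors into a delay term and a scope term; see [10], which builds on Marschak and Radner.

The closest earlier results concern static quadratic teams. Summers, Li, and Kamgarpour [11] observed that the cost is in general neither submodular nor supermodular in the links. Matouschek, Powell, and Reich [12], building on [13], treated static teams with positive coordination weights. They express the payoff as a sum over walks through informed agents, and obtain separation by sender and supermodularity in the links. Theorem 4 and Corollary 5 carry that idea to dynamic output feedback with delays. The new difficulty is that the weights of the walks become functions of time and can change sign. We determine exactly when this destroys submodularity for identical agents, and show that it then always brings NP-hardness.

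The higher-order inequalities below are those of Choquet's alternating capacities [14]. Our hardness proof uses frustrated cycles, a standard device for spin glasses [15].

## 2 Preliminaries

**Notation.** Inner products and norms of signals are those of $L^2[0,\infty)$. An impulse response $W$ is extended by zero to negative times. The same letter denotes its convolution operator, $W^*$ is the adjoint, and $\hat W$ is the transfer function. Matrices without agent indices are the aggregated ones, and $e_i$ is the $i$th unit vector. We write $q_i=M_{ii}$ and $\Omega=\operatorname{diag}(q_i)-M$. Thus $\Omega$ is symmetric and entrywise nonnegative, with zero diagonal.

We use the assumptions of [1] throughout, with $u_i$ and $y_i$ rescaled.

**Assumption 1 (System assumptions).** For each $i$, the pair $(A_i,B_{2i})$ is stabilizable, $(C_{2i},A_i)$ is detectable, and $D_i^{\mathsf T}D_i=D_{21,i}D_{21,i}^{\mathsf T}=1$. For all imaginary $s$, the matrices

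$$\begin{bmatrix}A-sI&B_2\\C_1&D_{12}\end{bmatrix},\qquad \begin{bmatrix}A_i-sI&B_{1i}\\C_{2i}&D_{21,i}\end{bmatrix}$$

have full column rank and full row rank, respectively.

### 2.1 Local loops

Let $X_i$ and $F_i$ be the stabilizing Riccati solution and regulator gain of Agent $i$ for the cost $|E_ix_i+D_iu_i|^2+q_ir_i^2$. Let $L_i$ be its Kalman gain, signed so that $A_i+L_iC_{2i}$ is Hurwitz. Consider the controller

$$\dot{\hat x}_i=A_i\hat x_i+B_{2i}u_i-L_i\eta_i,\qquad \eta_i=y_i-C_{2i}\hat x_i,\qquad u_i=F_i\hat x_i+v_i.\tag{3}$$

Here $\eta_i$ is the innovation and $v_i$ is a free input. The impulse responses from $v_i$ and $\eta_i$ to $c_i\hat x_i$ are

$$W_i(t)=c_ie^{(A_i+B_{2i}F_i)t}B_{2i},\qquad h_i(t)=-c_ie^{(A_i+B_{2i}F_i)t}L_i.$$

We also need their correlations

$$\kappa_{jk}(t)=\int_0^\infty W_j(a)W_k(a+t)\,da\quad(t\in\mathbb R),$$

$$\gamma_{jk}(t)=\int_0^\infty W_j(a)h_k(a+t)\,da\quad(t\ge0).$$

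### 2.2 Problem statement

A *delay pattern* is a matrix $\tau\in[0,\infty]^{N\times N}$ with zero diagonal. We define $J(\tau)$ as the infimum of the squared $\mathcal H_2$ norm of $w\to z$ over controllers (3) with

$$v_j=\sum_{i:\,\tau_{ji}<\infty}e^{-s\tau_{ji}}\mathcal Q_{ji}\,\eta_i,\qquad \mathcal Q_{ji}\in\mathcal H_\infty.\tag{4}$$

Suppose $\tau_{ki}\le\tau_{kj}+\tau_{ji}$ for all $i,j,k$. Then (3)–(4) parameterize all stabilizing linear time-invariant controllers in which $u_j$ uses $y_i$ with delay $\tau_{ji}$. This is the lemma of [1, §3.1], whose proof uses only this triangle inequality; see also [2]. In particular, the four costs in (1) are values of $J$. For other patterns, $J$ is the optimal cost when innovations are sent directly and are not relayed.

In the *selection problem*, each link has a finite menu $\mathcal D_{ji}\subset[0,\infty]$ of delays and a price for each option. We seek to

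$$\underset{\tau_{ji}\in\mathcal D_{ji}}{\text{minimize}}\qquad J(\tau)+\sum_{j\ne i}\pi_{ji}(\tau_{ji}).\tag{5}$$

## 3 Characterizing the cost

Let $\mathbf W=\operatorname{diag}(W_i)$, and define

$$K=\mathbf W^*\Omega\mathbf W,\qquad f_i=\mathbf W^*\Omega\,(h_ie_i)=(\Omega_{ji}\gamma_{ji})_{j=1}^N.$$

Block $(j,k)$ of $K$ has kernel $\Omega_{jk}\kappa_{jk}(t-t')$. Let $P_i=P_i(\tau)$ be the orthogonal projection that sets component $j$ of a signal to zero on $[0,\tau_{ji})$, for every $j$. Let $J_\varnothing$ be the optimal cost with no links.

**Lemma 2.** *We have $\|K\|<1$ and $J(\tau)=J_\varnothing-\sum_iV_i(\tau)$, where*

$$V_i(\tau)=\max_{v=P_iv}\big\{2\langle f_i,v\rangle-\langle v,(I-K)v\rangle\big\}=\sum_{n\ge0}\big\langle P_if_i,(P_iKP_i)^nP_if_i\big\rangle.\tag{6}$$

**Proof.** See Appendix A. ∎

The quantity $V_i$ is the saving produced by the messages of Agent $i$.

**Assumption 3 (Sign condition).** After possibly reversing the signs of some $u_i$ and $y_i$, the functions $\kappa_{jk}$ and $\gamma_{jk}$ are nonnegative whenever $\Omega_{jk}>0$.

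Call Agent $i$ *monotone* if neither $W_i$ nor $h_i$ changes sign, that is, if both step responses of its local loop are monotone. Reversing $u_i$ negates only $W_i$, and reversing $y_i$ negates only $h_i$. Hence Assumption 3 holds whenever all agents are monotone.

**Theorem 4.** *Under Assumption 3, there are finite nonnegative measures $\mu_1,\dots,\mu_N$ on $[0,\infty]^N$ such that, for every pattern $\tau$,*

$$V_i(\tau)=\mu_i\{T:\ \tau_{ji}\le T_j\text{ for all }j\}.\tag{7}$$

*Consequently, for all $k\ge1$ and all patterns $\tau,\tau^1,\dots,\tau^k$,*

$$\sum_{S\subseteq\{1,\dots,k\}}(-1)^{|S|}\,J\Big(\tau\vee\bigvee_{l\in S}\tau^l\Big)\le0.\tag{8}$$

*In particular, (1) and (2) hold. Inequality (1) is strict if $\theta>0$ and the graph lacks a link $i\to j$ with $\Omega_{ji}\gamma_{ji}\not\equiv0$.*

**Proof.** See Appendix B. ∎

We can read $T$ as a list of deadlines. Each unit of saving is collected exactly when every agent it involves is informed by its deadline. A unit lost to a missing link cannot be lost again to delay, which explains (1).

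**Corollary 5.** *Suppose Assumption 3 holds.*

1. *Problem (5) can be solved exactly with a number of evaluations of $J$ and arithmetic operations that is polynomial in the total size of the menus.*
2. *The same holds if each agent instead buys a processing delay $\theta_i$ from a finite priced menu, with $\tau_{ji}=\max(\theta_i,\theta_j)$ on the edges of a fixed transitively closed graph and no other links.*
3. *In either problem, suppose the prices are nonincreasing in the delay and are multiplied by $\lambda\ge0$. Then there is an entrywise least optimal design, and it is nondecreasing in $\lambda$.*

**Proof.** See Appendix B. ∎

The patterns in item 2 satisfy the triangle inequality, so that result applies directly to controllers that share measurements.

**Remark 6.** Evaluating $V_i$ is a regulator problem whose set of active inputs grows at the times $\tau_{ji}$. Dynamic programming solves it with one algebraic Riccati equation and at most $N-1$ constant-coefficient Riccati differential equations.

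## 4 Identical agents

A *type* is a single agent together with a weight $q>0$, satisfying Assumption 1 for $N=1$ and $M=q$. A *network of this type* consists of copies of the agent and any attractive $M\succ0$ whose diagonal entries equal $q$. Since $M\succ0$, the aggregate output $z$ vanishes only when all the local ones do, so such a network inherits Assumption 1. We drop the indices from $W$, $h$, $\kappa$, and $\gamma$.

### 4.1 Several available delays

**Definition 7 (Sign test).** A type *passes the sign test* if

$$\gamma(t)\,\kappa(t-t')\,\gamma(t')\ge0\qquad\text{for all }t,t'\ge0.$$

**Theorem 8.** *For a fixed type, the following are equivalent.*

1. *The type passes the sign test.*
2. *In every network of this type, (7) and (8) hold.*
3. *In every three-agent network of this type, (2) holds for the patterns in which only one given agent transmits.*

*If the type passes, the conclusions of Corollary 5 hold in all its networks.*

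*If the type fails and its data are algebraic numbers, then (5) is NP-hard, with rational $\Omega$, menus, and prices as input. It remains NP-hard to solve within additive error $cN^{-9}$, where $c>0$ depends only on the type. This holds even when $\|K\|\le\frac12$, only one agent transmits, and each of its links has two options, of which the faster costs more.*

**Proof.** See Appendix C. ∎

**Remark 9.** Patterns with one transmitter satisfy the triangle inequality, so the hardness result also holds when measurements are shared. Nor does the hardness come from evaluating $J$. On the hard instances, the proof gives the objective explicitly, up to a constant, to the required accuracy.

### 4.2 One available delay

The hard instances use several distinct delays. With a single processing delay, the outcome is different.

**Theorem 10.** *Fix any type, with state dimension $n_0$. Consider a network of this type with $\|K\|\le1-\delta$ for a given $\delta>0$, and let every menu be $\{\theta,\infty\}$.*

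1. *If $\theta=0$, then (2) holds for these patterns, and (5) can be solved exactly with polynomially many evaluations of $J$.*
2. *If $\theta>0$, then (5) can be solved within any additive error $\Delta>0$ by*
$$O\Big(N\big(1+\delta^{-1}\sqrt{N/\Delta}\big)^{n_0}\Big)$$
*minimizations of submodular set functions on $N-1$ elements. Each evaluation of these functions requires one algebraic Riccati equation.*

**Proof.** See Appendix D. ∎

## 5 Examples

In this section, $w$ and $w'$ are independent unit white noises and $\sigma>0$.

**Proposition 11.** *Let an agent have weight $q>0$.*

1. *If it has one state, it is monotone.*
2. *Suppose it is a minimal realization of $r=g(u+w)$ and $y=r+\sigma w'$, with local cost $u^2+qr^2$. If $g(s)=\sum_k\alpha_k/(s+\lambda_k)$ with $\alpha_k,\lambda_k>0$, it is monotone.*
3. *Suppose $\ddot r+d\dot r+kr=u+w$ and $y=r+\sigma w'$, with local cost $u^2+\rho\dot r^2+qr^2$ and $\rho\ge0$. It is monotone if*
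$$d^2+\rho\ \ge\ 2\big(k+\sqrt{k^2+q}\big),\tag{9}$$
*and it fails the sign test otherwise.*

**Proof.** See Appendix E. ∎

Item 2 covers relaxation systems of any order, such as thermal and RC networks with collocated input and output. In item 3, equality in (9) is critical damping of the local regulator, and the noise level plays no role. For identical double integrators, Corollary 5 therefore applies when $\rho\ge2\sqrt q$. For algebraic data with $\rho<2\sqrt q$, the selection problem is NP-hard.

Oscillation can also reverse the original inequality (1), so that links become more valuable when they are slow.

**Proposition 12.** *For every $\Lambda>0$, there are three heterogeneous agents with attractive $M\succ0$, a transitively closed graph, and a common delay $\theta>0$ such that*

$$J_{\rm dec,del}-J_{\rm del}>\Lambda\,(J_{\rm dec}-J_{\rm cen}).$$

**Proof.** See Appendix F. ∎

## 6 Conclusion

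For attractively coupled single-input, single-output agents with monotone local loops, the penalties for delay and missing links are subadditive, and priced architectures can be optimized exactly. For identical agents, a test on one local loop separates submodularity from NP-hardness.

The test characterizes the full inequality (2). We have not characterized the types that satisfy only the special case (1). It also remains to treat agents with several coupled outputs, and to optimize over physical graphs in which messages are relayed.

## Appendices

### A. Proof of Lemma 2

The estimation error is $x-\hat x=\mathcal Ew$ and the innovation is $\eta=\mathcal T_{21}w$, where

$$\mathcal E=(sI-A-LC_2)^{-1}(B_1+LD_{21}),\qquad \mathcal T_{21}=C_2\mathcal E+D_{21}.$$

The Kalman filter satisfies $\mathcal T_{21}\mathcal T_{21}^\sim=I$ and $\mathcal E\mathcal T_{21}^\sim\in\mathcal H_2^\perp$ [16, Ch. 14].

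Let $\mathcal Z$ be the map from $\eta$ to $\hat z=C_1\hat x+D_{12}u$. The closed loop is $C_1\mathcal E+\mathcal Z\mathcal T_{21}$. Its norm is finite exactly when the map (4) is in $\mathcal H_2$, and the cost is then $\|C_1\mathcal E\|_2^2+\|\mathcal Z\|_2^2$.

Column $i$ of $\mathcal Z$ is the response $\hat z$ from $\hat x_i(0)=-L_i$, with all other states zero and with $v$ equal to column $i$ of the impulse response of (4). The columns can be chosen independently. The admissible $v$ include all integrable signals in the range of $P_i$, so they are dense in that range.

Completing the square in each local cost gives

$$\|\hat z\|^2=L_i^{\mathsf T}X_iL_i+\|v\|^2-\langle\hat r,\Omega\hat r\rangle,\qquad \hat r=h_ie_i+\mathbf Wv.\tag{10}$$

Since $\Omega_{ii}=0$, this equals $L_i^{\mathsf T}X_iL_i+\langle v,(I-K)v\rangle-2\langle f_i,v\rangle$.

Next we bound $K$. Let $\mathcal T_{12}$ be the map from $v$ to $\hat z$. Each local map from $v_j$ to $(E_j\hat x_j+D_ju_j,\sqrt{q_j}\,c_j\hat x_j)$ is inner [16, Ch. 14]. On the imaginary axis, we therefore have

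$$I-\hat{\mathbf W}^*\Omega\hat{\mathbf W}=\mathcal T_{12}^*\mathcal T_{12}.$$

The right side is positive definite by Assumption 1 and tends to $I$ at infinity. It is thus bounded below by $\delta I$ for some $\delta>0$.

At each frequency, a diagonal unitary similarity takes $\hat{\mathbf W}^*\Omega\hat{\mathbf W}$ to the entrywise nonnegative symmetric matrix $|\hat{\mathbf W}|\Omega|\hat{\mathbf W}|$. By the Perron–Frobenius theorem, its norm equals its largest eigenvalue, which is at most $1-\delta$. Plancherel's theorem gives $\|K\|\le1-\delta$.

The minimizer of (10) in the range of $P_i$ is therefore $v=(I-P_iKP_i)^{-1}P_if_i$, and the Neumann series gives (6). With no links, $P_if_i=0$. This identifies the remaining constant as $J_\varnothing$. ∎

### B. Proofs of Theorem 4 and Corollary 5

Fix $i$. A *timed walk* consists of agents $j_1,\dots,j_n$ and times $t_1,\dots,t_n\in[0,\infty)$, for some $n\ge1$. Give it the density

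$$\Omega_{j_1i}\gamma_{j_1i}(t_1)\left[\prod_{l=1}^{n-1}\Omega_{j_lj_{l+1}}\kappa_{j_lj_{l+1}}(t_l-t_{l+1})\right]\Omega_{j_ni}\gamma_{j_ni}(t_n)\tag{11}$$

with respect to counting measure on the agents and Lebesgue measure on the times. By Assumption 3, this defines a nonnegative measure.

Writing out the kernels in (6) shows that $V_i(\tau)$ is the mass of the timed walks that satisfy $t_l\ge\tau_{j_li}$ for all $l$. The total mass is $V_i(0)<\infty$. Set $T_j=\min\{t_l:j_l=j\}$, with $T_j=\infty$ if the walk avoids $j$. Let $\mu_i$ be the image of the measure under $T$. This proves (7).

Write $U_i(\tau)$ for the set in (7). We have $U_i(\tau\vee\tau')=U_i(\tau)\cap U_i(\tau')$. By inclusion–exclusion, the left side of (8) equals

$$-\sum_i\mu_i\Big(U_i(\tau)\setminus\bigcup_lU_i(\tau^l)\Big)\le0.$$

Taking $k=2$ and $\tau=\tau^1\wedge\tau^2$ gives (2). To obtain (1), let $\tau^1$ be the given graph without delay, and let $\tau^2$ be the complete graph with delay $\theta$.

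If the link $i\to j$ is missing, the walks with $n=1$, $j_1=j$, and $t_1<\theta$ are excluded by both $\tau^1$ and $\tau^2$. Their mass is $\Omega_{ji}^2\int_0^\theta\gamma_{ji}^2$. Since $\gamma_{ji}$ is analytic, this mass is positive under the stated conditions. Theorem 4 follows.

For Corollary 5, we use the following result [17]. A submodular function on a product of finite chains can be minimized with a number of evaluations and arithmetic operations polynomial in the total length of the chains. This is minimization over a ring family, with each element of a chain identified with its initial segment.

The prices satisfy (2) with equality, so item 1 follows. For item 2, note that $\tau(\theta\vee\theta')=\tau(\theta)\vee\tau(\theta')$ and $\tau(\theta\wedge\theta')\le\tau(\theta)\wedge\tau(\theta')$. Since $J$ is nondecreasing, $J(\tau(\theta))$ is submodular in $\theta$.

Item 3 is the argument of Topkis [18]. Let $G_\lambda$ be the objective. Its minimizers are closed under $\wedge$, so there is a least one. If $a$ and $a'$ are the least minimizers for $\lambda<\lambda'$, then

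$$G_\lambda(a\wedge a')-G_\lambda(a)\le G_\lambda(a')-G_\lambda(a\vee a')\le G_{\lambda'}(a')-G_{\lambda'}(a\vee a')\le0.$$

Thus $a\wedge a'$ minimizes $G_\lambda$, and $a\le a'$. ∎

### C. Proof of Theorem 8

#### C.1 Types that pass

If $\gamma\equiv0$, then every $f_i$ vanishes and $J$ is constant, so the claims are trivial.

Otherwise, $\gamma$ has isolated zeros and $\kappa(0)=\|W\|^2>0$. If $\gamma$ changed sign at some point, then nearby $t,t'$ on opposite sides of that point would violate the test. So $\gamma$ keeps its sign, and the test gives $\kappa\ge0$ on a dense set. By continuity, $\kappa\ge0$ everywhere.

Assumption 3 therefore holds in every network of this type. This proves that statement 1 implies statement 2 and the conclusions of Corollary 5. Statement 2 clearly implies statement 3.

#### C.2 Weak coupling

For an interval $I\subset[0,\infty)$, let $g_I=W(\mathbf 1_I\gamma)$. Then

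$$\langle g_I,g_{I'}\rangle=\int_I\int_{I'}\gamma(t)\kappa(t-t')\gamma(t')\,dt'\,dt.\tag{12}$$

Consider a transmitter $0$ and receivers $1,\dots,n$. Set $\Omega_{0j}=\varepsilon$ and $\Omega_{jk}=\varepsilon\omega_{jk}$, where $0\le\omega_{jk}\le\bar\omega$ and $\omega_{jj}=0$. The constants below depend only on the type and on $\bar\omega$. We have $\|\Omega\|=O(n\varepsilon)$ and $\|K\|=O(n\varepsilon)$. For small $n\varepsilon$, it follows that $M\succ0$ and $\|K\|\le\frac12$.

Assign receiver $j$ a bounded interval $I_j=[a_j,b_j)$. Its delay $\tau_{j0}$ is $a_j$ if $\beta_j=1$, and $b_j$ if $\beta_j=0$. All other links are absent, so $J=J_\varnothing-V_0$. Component $0$ of $P_0f_0$ is zero, and component $j$ is

$$\varepsilon\big(\mathbf 1_{[b_j,\infty)}+\beta_j\mathbf 1_{I_j}\big)\gamma.$$

Put $\zeta_j=2\beta_j-1$, so that $\beta_j\beta_k=\frac14\zeta_j\zeta_k+\frac12(\beta_j+\beta_k)-\frac14$. Expanding the first two terms of (6) gives

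$$V_0=\text{const}+\sum_jp_j\beta_j+\frac{\varepsilon^3}{2}\sum_{j<k}\omega_{jk}\langle g_{I_j},g_{I_k}\rangle\zeta_j\zeta_k+R(\beta),\tag{13}$$

where

$$p_j=\varepsilon^2\|\mathbf 1_{I_j}\gamma\|^2+\varepsilon^3\sum_k\omega_{jk}\big\langle g_{I_j},\,2g_{[b_k,\infty)}+g_{I_k}\big\rangle.$$

The remaining terms of the series satisfy

$$|R(\beta)|\le2\|f_0\|^2\|K\|^2=O(n^3\varepsilon^4).$$

Suppose the type fails the test. By continuity and (12), there are bounded intervals $I,I'$ with rational endpoints and $\langle g_I,g_{I'}\rangle<0$. Use them with $n=2$ and $\omega_{12}=1$. As a function of $(\beta_1,\beta_2)$, the cost then satisfies

$$J(1,1)+J(0,0)-J(1,0)-J(0,1)=-2\varepsilon^3\langle g_I,g_{I'}\rangle+O(\varepsilon^4).$$

This is positive for small $\varepsilon$, which violates (2). Hence statement 3 implies statement 1.

#### C.3 A frustrated cycle

One negative interaction does not by itself give hardness, because relabeling the two options of a receiver reverses it. We construct a cycle with exactly one negative interaction, which no relabeling can remove.

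Since the type fails, $\gamma\not\equiv0$ and $W\not\equiv0$. Analyticity gives $\mathbf 1_{[a,b)}\gamma\ne0$ whenever $0\le a<b$. Convolution with $W$ is injective, because $\hat W$ is a nonzero rational function. Thus the map $(a,b)\mapsto g_{[a,b)}$ is continuous into $L^2$ and never vanishes.

Move the endpoints linearly from those of $I$ to those of $I'$. Along this segment, the map is uniformly continuous and its norm is bounded away from zero. A sufficiently fine equal subdivision gives intervals $I^0=I,I^1,\dots,I^m=I'$ with rational endpoints such that

$$G_l:=\langle g_{I^l},g_{I^{l+1}}\rangle>0\quad(0\le l<m),\qquad G_m:=\langle g_{I^m},g_{I^0}\rangle<0.$$

These intervals depend only on the type.

#### C.4 Reduction

Finding a maximum cut of a simple graph is NP-hard [19]. Given a graph with $e\ge1$ edges, create a receiver with interval $I^0$ for each vertex. For each edge $\{a,b\}$, create $m$ new receivers $j_1,\dots,j_m$ with intervals $I^1,\dots,I^m$. Couple them along the path $a,j_1,\dots,j_m,b$, with successive weights $1/|G_0|,\dots,1/|G_m|$. All other $\omega_{jk}$ are zero. With $n$ receivers in total, there are $(m+1)e\le2n$ couplings between receivers.

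The quadratic sum in (13) becomes

$$\Phi(\zeta)=\sum_{\{a,b\}}\big(\zeta_a\zeta_{j_1}+\zeta_{j_1}\zeta_{j_2}+\dots+\zeta_{j_{m-1}}\zeta_{j_m}-\zeta_{j_m}\zeta_b\big).$$

Maximized over its interior variables, each summand equals $m+1$ if $\zeta_a\ne\zeta_b$, and $m-1$ otherwise. A maximizer of $\Phi$ therefore gives a maximum cut. By parity, distinct values of $\Phi$ differ by at least $2$.

We now make the instance rational.

- Round each weight so that $\big|\omega|G_l|-1\big|\le1/(20n)$.
- Take $\varepsilon=1/(Cn^3)$, where $C$ is a large integer depending only on the type. Then $|R|\le\varepsilon^3/20$, $M\succ0$, $\|K\|\le\frac12$, and every $p_j$ exceeds $\varepsilon^3$.
- Compute $p_j$ from the rounded weights. Price the slow option at zero, and the fast option at a rational within $\varepsilon^3/(20n)$ of $p_j$. This price is positive.

These steps require a fixed finite list of constants to inverse-polynomial accuracy. The stabilizing Riccati solutions are algebraic, since each is the unique solution of semialgebraic conditions with algebraic coefficients. The constants are therefore integrals of fixed exponential polynomials with algebraic coefficients and exponents, and the construction takes polynomial time.

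By (13), the objective of (5) is within $3\varepsilon^3/20$ of

$$\text{const}-\tfrac12\varepsilon^3\Phi(\zeta)$$

at every design. A design that does not maximize $\Phi$ is therefore at least $\varepsilon^3-6\varepsilon^3/20>\varepsilon^3/2$ above the optimum. Since $N=n+1$, any design within $N^{-9}/(2C^3)$ of the optimum yields a maximum cut. ∎

### D. Proof of Theorem 10

By Lemma 2, problem (5) separates by transmitter. Fix $i$, and let $S\ni i$ be the set of agents that receive $\eta_i$.

Let $U(S,\xi)$ be the saving without delay when the initial state $-L_i$ in (10) is replaced by $\xi\in\mathbb R^{n_0}$. It is a positive semidefinite quadratic form in $\xi$, computed from the regulator Riccati equation of the agents in $S$. Let $\gamma^\xi$ be the corresponding version of $\gamma$. Since $K=\Omega\otimes W^*W$, the series (6) gives

$$U(S,\xi)=\sum_{n\ge1}\ \sum_{j_1,\dots,j_n\in S}\Omega_{ij_1}\Omega_{j_1j_2}\cdots\Omega_{j_ni}\,\big\langle\gamma^\xi,(W^*W)^{n-1}\gamma^\xi\big\rangle.$$

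Every inner product is nonnegative because $W^*W\succeq0$. So $U(\cdot,\xi)$ is a nonnegative combination of the indicators $\mathbf 1\{S\supseteq S_0\}$. Each indicator is supermodular, meaning that its negative is submodular. Taking $\xi=-L_i$ and applying [17] proves item 1.

Now let $\theta>0$. On $[0,\theta)$ only Agent $i$ moves, so the coupling term in (10) vanishes there. Let $\xi_0$ be its state at time $\theta$ when $v_i=0$. Let $\Sigma$ be the controllability Gramian of $(A_i+B_{2i}F_i,B_{2i})$ on $[0,\theta]$. The states reachable with $\|v_i\|\le a$ are $\xi_0+\Sigma^{1/2}p$ with $|p|\le a$. By time invariance,

$$V_i(S)=\max_{p\in\mathbb R^{n_0}}\psi(S,p),\qquad \psi(S,p)=U(S,\xi_0+\Sigma^{1/2}p)-|p|^2.$$

The optimal $v$ in (6) has norm at most $\|f_i\|/\delta$. Also, $M\succ0$ and the Perron–Frobenius theorem give $\|\Omega\|<q$. Hence there is a maximizer $p_S$ with $|p_S|\le q\|\gamma\|/\delta$. The Hessian of $\psi$ in $p$ is at least $-2I$, so

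$$V_i(S)-|p-p_S|^2\le\psi(S,p)\le V_i(S).\tag{14}$$

Take a grid that comes within $\sqrt{\Delta/N}$ of every point of the ball of radius $q\|\gamma\|/\delta$. It needs $O\big((1+\delta^{-1}\sqrt{N/\Delta})^{n_0}\big)$ points. For each grid point $p$, minimize the price of $S$ minus $\psi(S,p)$, which is submodular in $S$. Keep the best pair $(S,p)$. By (14), this $S$ is within $\Delta/N$ of optimal for transmitter $i$. Summing over $i$ proves item 2. ∎

### E. Proof of Proposition 11

**Item 1.** Both $W$ and $h$ are multiples of one real exponential.

**Item 2.** Take $A=-\operatorname{diag}(\lambda_k)$ with $\lambda_1<\dots<\lambda_n$, let $B=B_2$ be the vector of ones, and let $c=(\alpha_k)$. The zeros $-z_k$ of $g$ satisfy $\lambda_k<z_k<\lambda_{k+1}$. Set $z_n=\infty$.

On $(\lambda_k,z_k)$, the product $g(s)g(-s)$ runs from $-\infty$ to $0$. For each $p>0$, the function $1+p\,g(s)g(-s)$ therefore has a root $\nu_k$ in that interval. Its spectral factor is

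$$\varphi_p(s)=\prod_k\frac{s+\nu_k}{s+\lambda_k}.$$

The poles and zeros of $g/\varphi_p$ interlace, so $g/\varphi_p=\sum_ka_k/(s+\nu_k)$ with all $a_k>0$.

The return difference identity for the regulator gives $\varphi_q=1-F(sI-A)^{-1}B$. Hence $\hat W=g/\varphi_q$ and $W\ge0$.

Now take $p=\sigma^{-2}$, with its corresponding $a_k$ and $\nu_k$. The dual identity gives $\varphi_p=1+c(sI-A)^{-1}\ell$, where the filter gain $\ell$ is a positive multiple of $-L$. Comparing residues at $-\lambda_l$ in $\varphi_p(s)\varphi_p(-s)=1+p\,g(s)g(-s)$ yields $\ell_l=p\,g(\lambda_l)/\varphi_p(\lambda_l)$. Therefore

$$\ell=p\sum_ka_k(\nu_kI-A)^{-1}B=p\sum_ka_k\,\varphi_q(\nu_k)\,(\nu_kI-A-BF)^{-1}B.$$

Since $\varphi_q(\nu_k)>0$, the response $h(t)$ is a positive combination of the nonnegative functions $\int_0^\infty e^{-\nu_ka}W(t+a)\,da$.

**Item 3.** Spectral factorization gives the closed-loop polynomial $s^2+as+b$, where $a>0$ and

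$$b=\sqrt{k^2+q},\qquad a^2=d^2+\rho+2(b-k).$$

Thus $\hat W=1/(s^2+as+b)$, and the poles are real exactly when (9) holds.

Use the state $(r,\dot r)$, and let $Y\succ0$ be the filter covariance. The $(1,1)$ entry of its Riccati equation is $2Y_{12}=Y_{11}^2/\sigma^2$. Since $(h(0),\dot h(0))$ is a positive multiple of $(Y_{11},Y_{12})$, both entries are positive.

If the poles $-\nu_1,-\nu_2$ are real, then $W$ is a convolution of two positive exponentials. Moreover,

$$\dot h+\nu_1h=\big(\dot h(0)+\nu_1h(0)\big)e^{-\nu_2t}>0,$$

so $e^{\nu_1t}h(t)$ is increasing and $h>0$.

If the poles are $\lambda,\bar\lambda\notin\mathbb R$, then $h(t)=\operatorname{Re}(\beta e^{\lambda t})$ for some $\beta\ne0$. Hence $\gamma(t)=\operatorname{Re}\big(\beta\hat W(-\lambda)e^{\lambda t}\big)$, which changes sign because $\hat W(-\lambda)\ne0$. By Appendix C.1, the type fails the test. ∎

### F. Proof of Proposition 12

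Use the cost $|u|^2+r^{\mathsf T}Mr$. Let Agent 1 be the oscillator

$$\ddot r_1+\tfrac32r_1=u_1+w_1,\qquad y_1=r_1+w_1'/\sqrt{10},\qquad q_1=\tfrac74.$$

Its regulator polynomial is $s^2+s+2$. Its filter polynomial is $s^2+2s+\frac72$, with filter gain $(2,2)^{\mathsf T}$ before rescaling $y_1$. Hence $\hat h_1$ is a positive multiple of $(s+2)/(s^2+s+2)$. Define

$$m(\theta)=\int_0^\infty t\,h_1(\theta+t)\,dt.$$

Then $m(0)=-\hat h_1'(0)=0$. Since $m''=h_1\not\equiv0$, we can fix $\theta>0$ with $m(\theta)\ne0$.

For $j=2,3$, take

$$\dot r_j=u_j+\alpha w_j,\qquad y_j=r_j+\alpha w_j',\qquad q_j=a^2,$$

with $a,\alpha>0$. Then $W_j(t)=e^{-at}$ and $h_j(t)=\alpha e^{-at}$. Set $\Omega_{12}=\Omega_{23}=\varepsilon$ and $\Omega_{13}=0$, so $M\succ0$ for small $\varepsilon$. Let the graph consist of the single link $1\to2$.

The savings $V_2$ and $V_3$ are $O(\alpha^2)$, while $V_1$ does not depend on $\alpha$. Completing the graph adds to $V_1$ the terms (11) whose walks visit Agent 3. The unique shortest such walk is $(j_1,j_2,j_3)=(2,3,2)$. Since $\kappa_{23}(t)=e^{-a|t|}/(2a)$, we obtain for fixed $a$

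$$\lim_{\alpha\to0}\,(J_{\rm dec,del}-J_{\rm del})=\varepsilon^4H_a(\theta)+O(\varepsilon^5),$$

where

$$H_a(\theta)=\frac1{4a^2}\int_0^\infty\Big(\int_0^\infty e^{-a|t-t'|}\gamma_{21}(\theta+t')\,dt'\Big)^2dt.$$

The same formula with $H_a(0)$ holds for $J_{\rm dec}-J_{\rm cen}$.

As $a\to0$, we have $\gamma_{21}(t)\to\int_t^\infty h_1$, and $|\gamma_{21}(t)|\le Ce^{-t/2}$ uniformly in $a$. Substitute $t=x/a$, and use the bound $e^{-|x-at'|}\le e^{-x}e^{t'/4}$ for $a\le\frac14$. Dominated convergence gives

$$8a^3H_a(\theta)\to m(\theta)^2>0,\qquad 8a^3H_a(0)\to m(0)^2=0.$$

Choose $a$ so that $H_a(\theta)>\Lambda H_a(0)$. Taking first $\varepsilon$ and then $\alpha$ sufficiently small proves the claim. ∎
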